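\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{\bf\large Both large deviation tails of the ground state energy\\ of anisotropic spherical spin glasses with convex covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximum, over the sphere in $\R^N$, of a mixed $p$-spin Gaussian energy plus a deterministic quadratic form $V$ of full rank. A Gaussian random field is allowed. We assume that the covariance function is convex on $[-1,1]$, as it is for any even mixture in a random field, and that $V$ has no outlier above its limiting spectrum. We compute the scaled cumulant generating function for all real values of its argument, and prove a large deviation principle at speed $N$ for both tails. The lower tail corresponds to a negative number of replicas. For $V=0$ this proves, for convex covariances, the formula predicted by Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFL}. For a deformed GOE matrix in a random field it gives the complete solution left open by Le Doussal \cite{LD}, with the exact boundary of the replica symmetric region. We also determine the occupation measure of the optimal configuration in the upper tail.
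\end{abstract}

\section{Introduction}

\subsection{Anisotropic spherical spin glasses: overview}
Let $H$ be the centered Gaussian field on the ball $|x|^2\le N$ of $\R^N$ with
\[
\E\,H(x)H(x')=N\xi(x\cdot x'/N),\qquad \xi(q)=\sum_{p\ge1}\gamma_p^2q^p .
\]
The term $p=1$ is a random field of variance $\Gamma=\xi'(0)$. Given a deterministic matrix $V={\rm diag}(v_1,\dots,v_N)$, the object of this paper is the ground state energy
\begin{equation}\label{model}
e_N=\frac1N\max_{|x|^2=N}\cH(x),\qquad \cH(x)=H(x)+\tfrac12x^TVx .
\end{equation}

Three familiar problems are special cases. If $\xi(q)=J^2q^2/2$, then $2e_N$ is the largest eigenvalue of $JW+V$, where $W$ is a GOE matrix with off-diagonal variance $1/N$. Adding $\Gamma q$ to $\xi$ gives the maximum of a random quadratic plus linear form, known in optimization as the trust region subproblem \cite{FL,DZ,LD}. Finally, $V=0$ is the spherical mixed $p$-spin glass. There the typical value of $e_N$ is given by the zero temperature limit \cite{CS17,JT} of the Crisanti--Sommers formula \cite{CS,T06}, and any level of replica symmetry breaking can occur.

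\subsection{Large deviations and aim of the paper}
Atypical values of $e_N$ are encoded in $\E\,e^{sNe_N}$. In the replica method this is the $n$-th moment of the partition function at temperature $T\to0$, with $n=sT$. The upper tail corresponds to $n>0$ and the lower tail to $n<0$.

For the deformed GOE the large deviation principle is due to McKenna \cite{McK}, and Boursier and Guionnet \cite{BG} added an outlier. Le Doussal \cite{LD} obtained the upper tail with replicas. He conjectured how the optimal vector is spread over the spectrum of $V$, and treated the random field within the replica symmetric (RS) ansatz, leaving its domain of validity and the complete solution open. The ansatz does fail. Already for $V=0$, Dembo and Zeitouni \cite{DZ} proved that the RS formula of \cite{FL} is wrong in part of the lower tail. Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFL} traced this to replica symmetry breaking, and proposed a formula for both tails for $V=0$ and general $\xi$.

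Beyond quadratic models, the rigorous computations of nontrivial rate functions that we know of concern $n>0$. Talagrand \cite{T07} raised the problem for all $n$ in the Sherrington--Kirkpatrick model and solved it for $n\ge0$. The upper tail of the Ising ground state is treated in \cite{CGKLM}. Huang and Sellke \cite{HS} found the upper tail for spherical models with one step of symmetry breaking and no field. Without a field, negative $n$ gives nothing beyond the typical value \cite{DFM}. With a field the lower tail has speed $N$, and to our knowledge its rate had not been rigorously computed for any spin glass with interactions of degree three or more.

Our aim is to compute both tails for the model \eqref{model}, under two assumptions.
\begin{itemize}
\item[(A1)] $\xi$ is not linear, has radius of convergence greater than $1$, and is convex on $[-1,1]$.
\item[(A2)] The $v_i$ are uniformly bounded, their empirical law converges to $\rho$, and $\max_iv_i\to v_e:=\max{\rm supp}\,\rho$.
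\end{itemize}
Pure odd $p$-spin models and complex spins are not covered.

The proof does not use the Parisi formula, but it borrows several ideas. One inequality is Guerra's interpolation \cite{G}, with an extra exponent as in \cite{T07}. For the other we build a configuration shell by shell, following Subag \cite{S1,S2} and Huang and Sellke \cite{HS}. The function $\eta$ below comes from the dual problem of Jagannath and Tobasco \cite{JT}. Ehrhard's inequality is used in the spirit of Paouris and Valettas \cite{PV}. Critical points are counted as in \cite{FL,F,BBM}. The main new steps are Proposition \ref{neg}, which shows that a weighted count of local maxima on an inner sphere is sharp for $n<0$, and the comparison with independent isotropic models in Proposition \ref{pos}.

\section{Main results}\label{results}

Assume (A1) and (A2) throughout this section. For $z>v_e$ and $u>0$ let
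\[
G(z)=\int\frac{\rho(dv)}{z-v},\qquad \ell(z)=\int\log(z-v)\,\rho(dv),\qquad K(u)=\inf\{z>v_e:G(z)\le u\}.
\]
Thus $K$ is the inverse of $G$, frozen at $v_e$ when $u\ge G(v_e)$. It is convex and nonincreasing, and $K(u)-1/u$ is bounded.

\subsection{First result: cumulant generating function}
Let $\cC_s$ be the set of continuous concave functions $\chi:[0,1]\to(0,\infty)$ with $\chi'\le-s$. Define
\begin{equation}\label{P}
\cP(\chi)=\frac12\Big[\Gamma\chi(0)+\int_0^1\big(\xi''(t)\chi(t)+K(\chi(t))\big)dt\Big],\qquad p(s)=\min_{\chi\in\cC_s}\cP(\chi).
\end{equation}
The minimum is attained (Appendix \ref{exist}).

\begin{theorem}\label{main}
For every real $s$,
\[
\lim_{N\to\infty}\frac1N\log\E\,e^{sNe_N}=\phi(s):=s\,p(s).
\]
Moreover $\E e_N\to e_{\rm typ}:=p(0)$.
\end{theorem}

The anisotropy enters only through $K$, and the number of replicas only through the bound on the slope. For $s<0$ the order parameter $\chi$ is allowed to increase. The RS ansatz is the choice of an affine $\chi$ of slope $-s$. For $V=0$ one has $K(u)=1/u$. Then $s=0$ is the formula of \cite{CS17,JT}, and general $s$ is the prediction of \cite{LFL}, whose Parisi function is $-\chi'$.

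\subsection{Second result: rate function}
Let $e_c$ be the value of $e_{\rm typ}$ when the field is removed, that is, for the covariance $\xi(q)-\Gamma q$.

\begin{theorem}\label{ldp}
The function $\phi$ is differentiable, and $e_N$ satisfies a large deviation principle at speed $N$ with good rate function $\cL(e)=\sup_{s\in\R}(se-\phi(s))$. This function is finite for $e>e_c$ and infinite for $e<e_c$. One has $e_c<e_{\rm typ}$ if and only if $\Gamma>0$.
\end{theorem}

The energy $e_c$ is the wall predicted in \cite{LFL}.

\subsection{Occupation measure}
For $u<G(v_e)$ let $\pi_u$ be the probability measure proportional to $(K(u)-v)^{-2}\rho(dv)$. For $u\ge G(v_e)$ let $\pi_u=\delta_{v_e}$.

\begin{theorem}\label{occ}
Let $e>e_{\rm typ}$, let $s>0$ solve $\phi'(s)=e$, and let $\chi$ be a minimizer in \eqref{P}. Let $x$ maximize \eqref{model}. Conditionally on $e_N\ge e$,
\[
\frac1N\sum_ix_i^2\,\delta_{v_i}\longrightarrow\int_0^1\pi_{\chi(t)}\,dt\qquad\text{weakly in probability.}
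\]
\end{theorem}

When $G(v_e)<\infty$, the weight that condenses on the edge of the spectrum of $V$ is therefore the length of the interval on which $\chi\ge G(v_e)$.

\subsection{Quadratic optimization in a random field}
Take $\xi(q)=\Gamma q+J^2q^2/2$ with $J>0$. As in \cite{LD}, put $\tilde J^2=J^2+\Gamma$ and $J_c^{-2}=\int(v_e-v)^{-2}\rho(dv)\in(0,\infty]$. Let $z^*$ minimize $z+J^2G(z)$ on $[v_e,\infty)$. The minimum $\lambda_0$ is the upper edge of the limiting spectral law $\nu$ of $JW+V$. Set $s_c=0$ if $\tilde J\le J_c$. Otherwise let $s_c\ge0$ solve
\begin{equation}\label{sc}
\tilde J^2\int\frac{\rho(dv)}{(z^*-v)(z^*+s_c\tilde J^2-v)}=1 .
\end{equation}

\begin{corollary}\label{quad}
(i) For $s>-s_c$, $s\ne0$, the RS ansatz is exact:
\[
\phi(s)=\frac{sz_+}2-\frac{s^2J^2}4+\frac{\ell(z_+)-\ell(z_-)}2,\qquad z_+=z_-+s\tilde J^2 .
\]
Here $z_\pm>v_e$ solve $\tilde J^2\int\frac{\rho(dv)}{(z_+-v)(z_--v)}=1$. If there is no such solution, which happens only for $s>0$, then $z_-=v_e$. For $s>0$ the occupation measure is $\frac{\tilde J^2\rho(dv)}{(z_+-v)(z_--v)}$, completed to mass one by an atom at $v_e$.

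(ii) For $s<-s_c$,
\[
\phi(s)=\frac{s\lambda_0}2-\frac12\int\log\Big(1+\frac{|s|\Gamma}{\lambda_0-\lambda}\Big)\nu(d\lambda).
\]
\end{corollary}

The function $\phi_\sigma(s)$ of \cite{LD} is our $\phi(2s)$, with $\sigma^2=\Gamma$. So (i) confirms, in the real case, the upper tail and the occupation measure found there. Part (ii) is the missing branch. When $\tilde J\le J_c$ it governs the entire lower tail. For $V=0$ and $J=1$ the branches meet at $e=1+\frac{\Gamma}{2(1+\Gamma)}$, in agreement with \cite{DZ}.

\section{The variational problem}

\subsection{Main idea of the proof}
Write
\[
M(q)=\max_{|x|^2=Nq}\cH(x),\qquad p_N(s)=\frac1{Ns}\log\E\,e^{sM(1)},\qquad p_N(0)=\E e_N .
\]
Interpolation gives $\limsup p_N(s)\le p(s)$ for both signs of $s$. For $s<0$, the converse says that the disorder has no cheaper way to lower the maximum.

The minimizer $\chi$ has slope $-s$ on an initial interval $[0,q_0]$. We show that the gain $M(1)-M(q_0)$ cannot be pushed below its predicted value at any cost $e^{-O(N)}$. This leaves $M(q_0)$, for which the order parameter is affine. We treat it by counting local maxima if $s<0$, and by Gaussian comparison if $s>0$.

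\subsection{Conventions and standard facts}
By Appendix \ref{reduce}, it suffices to prove Theorem \ref{main} when $V$ has finitely many fixed eigenvalues $\bar v_1,\dots,\bar v_d$, with multiplicities $N_j$ such that $N_j/N\to\rho_j>0$. We assume this until the end of Section \ref{end}. Then $G(v_e)=\infty$, and $K$ is smooth and strictly convex. Except in Section \ref{secneg}, we allow the dimension $\sum N_j$ to be $N+o(N)$, keeping $N$ in all normalizations.

A problem on the sphere $|x|^2=Nq$ becomes one with $q=1$ under
\[
\xi\to\xi(q\,\cdot),\qquad V\to qV,\qquad K\to qK(q\,\cdot),\qquad\chi\to\chi(q\,\cdot)/q .
\]
This preserves slopes and the value of \eqref{P} with the integral taken over $[0,q]$. Statements proved for $q=1$ will be used at other radii in this way.

An event is \emph{overwhelming} if, for every $A$, its complement has probability at most $e^{-AN}$ for large $N$. We use two standard facts.

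(F1) By the Sudakov--Fernique inequality, $\E\sup_{|x|^2\le N}|\nabla\cH|\le C\sqrt N$. By Gaussian concentration, for every $A$ this supremum is at most $C_A\sqrt N$ with probability $1-e^{-AN}$. Also $M(q)$ has sub-Gaussian fluctuations of order $\sqrt N$, and $\E e^{sM(q)}=e^{O(N)}$ for each $s$.

(F2) The spectral law of $V+\sqrt\tau\,W$ converges to a law $\nu_\tau$ whose upper edge is
\[
\Lambda(\tau)=\inf_{z>v_e}\big(z+\tau G(z)\big)=\inf_{u>0}\big(K(u)+\tau u\big).
\]
For $\tau>0$ this law has a bounded density. For $z$ to the right of the minimizer, its Stieltjes transform at $z+\tau G(z)$ equals $G(z)$ \cite{Pa,Bi}. If $g$ is Lipschitz, then ${\rm Tr}\,g(V+\sqrt\tau W)$ is an $O(1)$-Lipschitz function of standard Gaussian variables, so it has sub-Gaussian fluctuations of order one.

\subsection{Optimality conditions}
For $\chi\in\cC_s$ write $\zeta(t)=-\chi'(t)=s+\mu([0,t])$, where $\mu$ is a positive measure on $[0,1)$. The function $\zeta$ is integrable. Define $\eta$ by
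\[
\eta(0)=\eta'(0)=0,\qquad\eta''=-K'(\chi),
\]
so that $\Lambda(\eta'')=K(\chi)+\eta''\chi$. Set
\[
D=\xi-\eta,\qquad\Delta=D(1),\qquad\mathcal T=\{t\in[0,1]:D(t)=\Delta\},\qquad\cE[q,q']=\frac12\int_q^{q'}\Lambda(\eta''(t))\,dt .
\]
Call $\chi$ \emph{stationary at $s$} if $D'(1)=0$, $D\le\Delta$ on $[0,1]$, and $\mu$ is carried by $\mathcal T$. Put $q_0=\min\mathcal T$.

\begin{lemma}\label{stat}
Every minimizer in \eqref{P} is stationary. If $\chi$ is stationary at $s$, then:
\begin{itemize}
\item $\Delta\ge0$, $D''(1)\le0$, $D'=0$ on $\mathcal T$, and $D''=0$ almost everywhere on $\mathcal T$;
\item $\zeta=s$ on $[0,q_0)$, and $\zeta$ is constant on each component of $[0,1]\setminus\mathcal T$;
\item $\int_0^1\zeta D'=s\Delta$, and
\end{itemize}
\begin{equation}\label{dual}
\cP(\chi)=\cE[0,1]+s\Delta/2 .
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $2\cP$ in an absolutely continuous direction $\psi$ is
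\begin{equation}\label{var}
\Gamma\psi(0)+\int_0^1D''\psi=D'(1)\psi(1)-\int_0^1D'\psi' .
\end{equation}
At a minimizer, the directions $\pm1$ give $D'(1)=0$. The direction $-(t-q)_+$ gives $D(q)\le\Delta$. The directions $\pm(\chi+st)$ give $0=\int(\zeta-s)D'=\int(\Delta-D)\,d\mu$. So $\chi$ is stationary.

For stationary $\chi$, the points of $\mathcal T$ are maxima of $D$, and $D(0)=0$. If $0\in\mathcal T$, then $D'(0)=\Gamma$ must vanish. This gives the first two items. Finally $\int\zeta D'=s\Delta+\int(\Delta-D)\,d\mu=s\Delta$, and \eqref{var} with $\psi=\chi$ yields \eqref{dual}.
\end{proof}

Suppose now that $\chi$ is stationary at $s\neq0$ and affine with slope $-s$. Put $z_+=K(\chi(1))$ and $z_-=K(\chi(0))$. Then $\eta'(t)=(K(\chi(t))-z_-)/s$, and so
\begin{equation}\label{zpm}
G(z_-)-G(z_+)=s,\qquad z_+-z_-=s\,\xi'(1).
\end{equation}
A primitive of $K$ is $uK(u)-\ell(K(u))$. Hence
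\begin{align}
\cE[0,1]&=\frac{\ell(z_+)-\ell(z_-)}s+\frac{z_-G(z_-)-z_+G(z_+)}{2s},\label{Eaff}\\
s\,\cP(\chi)&=\frac{s^2\xi(1)}2+\frac{sz_-}2+\frac{\ell(z_+)-\ell(z_-)}2 .\label{Paff}
\end{align}

\section{Interpolation for either sign of $s$}

\begin{proposition}\label{guerra}
If $\chi$ is stationary at $s$, then $\limsup p_N(s)\le\cP(\chi)$.
\end{proposition}

\begin{proof}
{\it Step 1: a general bound.} Let $\zeta\ge s$ be nondecreasing and integrable, and let $y(t)=y(1)-\int_t^1\zeta\xi''$. Assume that $y>v_e$ on $[0,1]$ and $y(0)-s\Gamma>v_e$. We claim that
\begin{equation}\label{parisi}
2\limsup p_N(s)\le y(1)-\int_0^1t\,\xi''\zeta\,dt+\int_0^\Gamma G(y(0)-su)\,du+\int_0^1\xi''G(y)\,dt .
\end{equation}
By approximation in $L^1$ we may take $\zeta=\zeta_l$ on $[t_{l-1},t_l)$, where $0=t_0<\dots<t_k=1$. Put $\zeta_0=s$ and $\zeta_{k+1}=\beta$, with $\beta>\max(\zeta_k,0)$. For $l\ge1$ let $a_l$ and $\theta_l$ be the increments of $\xi'(t)$ and of $t\xi'(t)-\xi(t)$ over $[t_{l-1},t_l]$. Put $a_0=\Gamma$ and $\theta_0=0$. With independent standard Gaussian vectors $g_l$ and scalars $w_l$, define for $r\in[0,1]$
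\[
\cH_r(x)=\sqrt r\Big(H(x)+\sum_{l=0}^k\sqrt{N\theta_l}\,w_l\Big)+\sqrt{1-r}\sum_{l=0}^k\sqrt{a_l}\,g_l\cdot x+\tfrac12x^TVx .
\]
Let $\E_l$ integrate over $(g_l,w_l)$, and also over $H$ when $l=0$. Using the uniform probability on the sphere, set
\[
X_k=\frac1\beta\log\int e^{\beta\cH_r},\qquad X_{l-1}=\frac1{\zeta_l}\log\E_l\,e^{\zeta_lX_l}\quad(0\le l\le k),
\]
where the last expression means $\E_lX_l$ if $\zeta_l=0$.

Let $U_l=e^{\zeta_l(X_l-X_{l-1})}$. Let $\langle\cdot\rangle_k$ be the Gibbs average, and $\langle\cdot\rangle_{l-1}=\E_lU_l\langle\cdot\rangle_l$. If the energy is varied in a direction $\psi(x)$, the first variation of $X_l$ is $\langle\psi\rangle_l$. By downward induction, its second variation satisfies
\[
\delta^2X_l+\zeta_l\langle\psi\rangle_l^2=\beta\langle\psi^2\rangle_l-\sum_{j=l}^k(\zeta_{j+1}-\zeta_j)\,\E_{l+1}\cdots\E_j\big[U_{l+1}\cdots U_j\langle\psi\rangle_j^2\big].
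\]
The signs of the $\zeta_l$ play no role here. We now use Gaussian integration by parts at each level. The diagonal terms cancel, since the variance of $\cH_r(x)$ does not depend on $r$. With $R=x\cdot x'/N$ we get
\[
\frac{dX_{-1}}{dr}=-\frac N2\sum_{j=0}^k(\zeta_{j+1}-\zeta_j)\,\E\Big[U_0\cdots U_j\big\langle\xi(R)-\xi(t_j)-\xi'(t_j)(R-t_j)\big\rangle_j^{\otimes2}\Big].
\]
This is nonpositive because $\xi$ is convex on $[-1,1]$.

At $r=1$, $X_{-1}$ tends to $Np_N(s)+\frac N2\sum\zeta_l\theta_l$ as $\beta\to\infty$. At $r=0$, with $g=\sum\sqrt{a_l}\,g_l$, completing the square gives
\[
X_k\le\tfrac N2y(1)+\tfrac12g^T(y(1)-V)^{-1}g .
\]
For a standard Gaussian $w$ and $c>\max(0,\zeta a)$,
\[
\frac1\zeta\log\E\exp\frac{\zeta(h+\sqrt a\,w)^2}{2c}=\frac{h^2}{2(c-\zeta a)}+\frac12\int_0^a\frac{du}{c-\zeta u}.
\]
Applying this to each coordinate at each level proves \eqref{parisi}.

{\it Step 2: evaluation.} Take $\zeta=-\chi'$ and $y(1)=K(\chi(1))$. Since $K(\chi)'=\zeta\eta''$, Lemma \ref{stat} gives
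\[
y(t)-K(\chi(t))=-\int_t^1\zeta D''=\zeta(t)D'(t)\qquad(t<1).
\]
Thus $y=K(\chi)$ on $\mathcal T$, and $y(0)-s\Gamma=K(\chi(0))$. Between these values $y$ is monotone, so the assumptions of Step 1 hold. The first two terms of \eqref{parisi} add up to $\int y=\int K(\chi)+s\Delta$.

We claim that the last two add up to $\int\eta''\chi$. On $\mathcal T$ the integrands $\xi''G(y)$ and $\eta''\chi$ agree almost everywhere. On a component $(q,q')$ of $[q_0,1]\setminus\mathcal T$, both integrals equal $\int_0^aG(y(q')-\zeta u)\,du$, where $a=\xi'(q')-\xi'(q)=\eta'(q')-\eta'(q)$. The same holds on $[0,q_0]$, once the field term is included, with $a=\xi'(q_0)=\eta'(q_0)$. This proves the claim. By \eqref{dual}, the right side of \eqref{parisi} is $2\cP(\chi)$.
\end{proof}

\section{Negative $s$: counting local maxima}\label{secneg}

\begin{proposition}\label{neg}
Let $s<0$, and let $\chi$ be stationary at $s$ and affine with slope $-s$. Then $\liminf p_N(s)\ge\cP(\chi)$.
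\end{proposition}

\begin{proof}
We must show that $\E e^{sM(1)}\le e^{Ns\cP(\chi)+o(N)}$. Put $a=\xi'(1)$ and $b=\xi''(1)>0$. Now $\chi$ increases, so $z_+<z_-$ and $\eta''$ decreases. From $D''(1)\le0$ and $D'(1)=0$ we get
\begin{equation}\label{ba}
b\le\eta''(1)=-1/G'(z_+)\le\eta'(1)=a .
\end{equation}

{\it Step 1: the Kac--Rice formula.} Let $y=x\cdot\nabla\cH(x)/N$ be the Lagrange multiplier. We bound $e^{sM(1)}$ by the sum of $e^{s\cH(x)}$ over all local maxima on the sphere. By (F1) and the Cauchy--Schwarz inequality, we may keep only those with $|y|\le C$. The error in expectation is $e^{-AN}$, with $A$ as large as we wish if $C$ is large.

Fix $x$ and put $\bar v=x^TVx/N$. The following three objects are independent:
\begin{itemize}
\item the tangential gradient of $H$, which has covariance $aI$;
\item the Euclidean Hessian of $H$ on $x^\perp$, which is the compression of $\sqrt b\,W$;
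\item the pair $(H(x),y)$.
\end{itemize}
The weight $e^{sH(x)}$ produces a factor $e^{Ns^2\xi(1)/2}$, and makes $y$ Gaussian with mean $\bar v+sa$ and variance $(a+b)/N$. Write this $y$ as a Gaussian $z$ of mean $\bar v+sa$ and variance $a/N$, plus an independent centered Gaussian of variance $b/N$. We combine the density of $z$ with that of the tangential gradient by means of
\[
N(z-sa-\bar v)^2+|(V-\bar v)x|^2=|(z-sa-V)x|^2 .
\]
By the Kac--Rice formula \cite[Ch.~6]{AW}, the expected sum equals
\begin{equation}\label{KR}
\frac{Ne^{Ns^2\xi(1)/2}}{\sqrt{2\pi b}}\int_\R dz\int_{-C}^Cdy\int\frac{dx}{(2\pi a)^{N/2}}\,
e^{-\frac{N(y-z)^2}{2b}-\frac{|(z-sa-V)x|^2}{2a}+\frac s2x^TVx}\;\E\,{\det}_+\big((y-V-\sqrt b\,W)|_{x^\perp}\big).
\end{equation}
Here $dx$ is surface measure, and $\det_+$ is the determinant on positive definite matrices and zero on the others. The integral over $x$ is at most $e^{O(N)-N(y-z)^2/2b}$. So we may also restrict $z$ to a compact interval.

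{\it Step 2: the determinant.} By interlacing, the following estimates are uniform in $x$. If $y\le\Lambda(b)-\delta$, then (F2) shows that the matrix is positive with probability at most $e^{-cN^2}$. Otherwise we bound $\log\det_+$ by the trace of $\log\max(\cdot,\delta)$, apply (F2), and let $\delta\to0$. At exponential order we may thus take $y\ge\Lambda(b)$ and replace $\E\det_+$ by $\exp\big(N\int\log(y-\lambda)\,\nu_b(d\lambda)\big)$.

Define $\omega_*$ by $bG'(\omega_*)=-1$. Then $\omega_*\le z_+$ by \eqref{ba}. Write $y=\omega+bG(\omega)$ with $\omega\ge\omega_*$. Integrating the Stieltjes transform in (F2) gives $\int\log(y-\lambda)\,\nu_b(d\lambda)=\ell(\omega)+bG(\omega)^2/2$. The integral over $y$ therefore contributes at most $e^{N\mathcal A(z)+o(N)}$, where
\[
\mathcal A(z)=\sup_{\omega\ge\omega_*}\Theta_b(\omega,z),\qquad\Theta_b(\omega,z)=\ell(\omega)+(z-\omega)G(\omega)-\frac{(z-\omega)^2}{2b}.
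\]
Since $\partial_\omega\Theta_b=(z-\omega)(G'(\omega)+1/b)$, the supremum is attained at $\max(z,\omega_*)$. If $z<z_+$, this point lies in $[z,z_+]$. By \eqref{ba} we have $\Theta_b\le\Theta_a$, and $\Theta_a(\cdot,z)$ is nondecreasing on $[\max(z,\omega_*),z_+]$. Writing $z=z_+-h$, we obtain
\begin{equation}\label{A}
\mathcal A(z)\le\begin{cases}\ell(z_+-h),&h\le0,\\ \ell(z_+)-hG(z_+)-h^2/2a,&h>0.\end{cases}
\end{equation}

{\it Step 3: the integral over the sphere.} By \eqref{zpm}, $z-sa=z_--h$. Choose $\kappa$ such that
\[
Q(v)=(z_--h-v)^2-sav+\kappa
\]
is positive on the spectrum of $V$. The remaining integral in \eqref{KR} is
\[
e^{N\kappa/2a}\int\frac{dx}{(2\pi a)^{N/2}}\,e^{-x^TQ(V)x/2a}=e^{N\kappa/2a}\,\det Q(V)^{-1/2}\,\varrho(\sqrt N),
\]
where $\varrho$ is the density of the norm of a Gaussian vector with covariance $aQ(V)^{-1}$. This norm is the norm of a standard Gaussian vector, whose density we call $\varrho_0$, times an independent factor. Hence $\varrho(\sqrt N)\le N^{-1/2}\sup_tt\varrho_0(t)=O(1)$. The contribution is at most $e^{N\mathcal B+o(N)}$, with
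\[
\mathcal B=\frac\kappa{2a}-\frac12\int\log Q\,d\rho .
\]

{\it Step 4: the choice of $\kappa$.} By \eqref{Paff}, it remains to show that for every $h$ we can achieve
\begin{equation}\label{goal}
\mathcal A+\mathcal B\le\frac{sz_-}2+\frac{\ell(z_+)-\ell(z_-)}2 .
\end{equation}
For $h\le0$ take $\kappa=sa(z_--h)$, so that $Q(v)=(z_+-h-v)(z_--h-v)$. Then
\[
\mathcal A+\mathcal B\le\tfrac12\big[s(z_--h)+\ell(z_+-h)-\ell(z_--h)\big].
\]
The right side is concave in $h$, because $z_+<z_-$. Its derivative at $h=0$ vanishes by \eqref{zpm}. This gives \eqref{goal}.

For $h>0$ take $\kappa=sa(z_--2h)+h^2$, so that $Q(v)=(z_+-v)(z_--2h-v)+2h^2$. With $t=h/(z_--v)>0$, and using $z_+<z_-$ again,
\[
\frac{Q(v)}{(z_+-v)(z_--v)}\ge1-2t+2t^2\ge e^{-2t}.
\]
Therefore
\[
\mathcal B\le\frac{sz_-}2-sh+\frac{h^2}{2a}-\frac{\ell(z_+)+\ell(z_-)}2+hG(z_-).
\]
Add \eqref{A}. The terms in $h^2$ cancel, and by \eqref{zpm} so do the terms in $h$. This is \eqref{goal}.
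\end{proof}

\section{The energy gained between two spheres}\label{end}

Say that $e$ is \emph{guaranteed} for $(\xi,q)$ if the event $M(q)\ge N(e-\varepsilon)$ is overwhelming, for every $\varepsilon>0$ and all multiplicities with $N_j/N\to\rho_j$. Define the shifted mixture, which has no field,
\[
\xi_q(t)=\xi(q+t)-\xi(q)-\xi'(q)t .
\]

\subsection{Moving outwards}
The next two lemmas adapt arguments of Subag \cite{S1,S2}. They do not use the convexity of $\xi$.

\begin{lemma}\label{glue}
Let $0\le q<q'\le1$, and let $e$ be guaranteed for $(\xi_q,q'-q)$. Then for every $\varepsilon>0$ the event $M(q')\ge M(q)+N(e-\varepsilon)$ is overwhelming.
\end{lemma}

\begin{proof}
Fix $x$ with $|x|^2=Nq$, and let $g$ be the projection of $\nabla H(x)$ on $x^\perp$. On $x^\perp$, the field $w\mapsto H(x+w)$ has covariance $N\xi(q+w\cdot w'/N)$. Its homogeneous components are therefore independent. In particular $\tilde H(w)=H(x+w)-H(x)-g\cdot w$ has mixture $\xi_q$ and is independent of $g$.

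In each eigenspace of $V$, choose a subspace of codimension two orthogonal to $x$ and $g$. For $w$ in their direct sum,
\[
\cH(x+w)=\cH(x)+\tilde H(w)+\tfrac12w^TVw .
\]
Given $g$, the last two terms form a model with multiplicities $N_j-2$. So $M(q')\ge\cH(x)+N(e-\varepsilon/2)$ is overwhelming, uniformly in $x$.

Given $A$, take a net of the inner sphere with mesh $\varepsilon\sqrt N/2C_A$, where $C_A$ is as in (F1). It has $e^{O(N)}$ points. A union bound and (F1) finish the proof.
\end{proof}

\begin{lemma}\label{hess}
For $0\le q<q'\le1$ and $\varepsilon>0$, the event $M(q')\ge M(q)+N\big(\frac12\int_q^{q'}\Lambda(\xi'')-\varepsilon\big)$ is overwhelming.
\end{lemma}

\begin{proof}
In the model with mixture $\xi_t$, the quadratic part of the energy is $\frac12w^T(V+\sqrt{\xi''(t)}\,W)w$. By (F2), with probability $1-e^{-cN^2}$ this matrix has at least $cN$ eigenvalues above $\Lambda(\xi''(t))-\varepsilon$. Normalize the corresponding orthogonal eigenvectors to $|w|^2=N\delta$. At these vectors the remaining part of the energy takes conditionally independent centered Gaussian values, of variance $O(N)$. They are all below $-\varepsilon N$ with probability at most $e^{-c'N^2}$. Hence $\frac\delta2\Lambda(\xi''(t))$ is guaranteed for $(\xi_t,\delta)$. Apply Lemma \ref{glue} along a fine partition of $[q,q']$.
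\end{proof}

\subsection{Positive $s$: comparison with independent isotropic models}
We use Talagrand's positivity principle in the dimension-free form of Panchenko \cite[Theorem 1]{Pan}. On the unit sphere of a Euclidean space let $g(\sigma)=L\sum_{p\ge1}2^{-p}u_pg_p(\sigma)$. Here the $u_p$ are uniform on $[0,1]$, the $g_p$ are centered Gaussian fields with covariance $(\sigma\cdot\sigma')^p$, and all are independent. For a probability measure $m$ on the sphere, let $m_g$ be the probability measure proportional to $e^gm$. Then for every $\varepsilon>0$ there is an $L$, independent of $m$ and of the dimension, such that
\begin{equation}\label{posit}
\E\,m_g^{\otimes2}(\sigma\cdot\sigma'\le-\varepsilon)\le\varepsilon .
\end{equation}

\begin{proposition}\label{pos}
Let $s>0$, and let $\chi$ be stationary at $s$ and affine with slope $-s$. Then $\liminf p_N(s)\ge\cP(\chi)$ and $\liminf p_N(0)\ge\cE[0,1]$.
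\end{proposition}

\begin{proof}
{\it Step 1: the auxiliary model.} For $1\le j\le d$ and $z_-\le z\le z_+$ define
\[
c_j=\frac{\rho_j}{s(z_--\bar v_j)},\qquad\eta_j(R)=-\frac{\rho_j}{s^2}\Big[\log\Big(1-\frac R{c_j}\Big)+\frac R{c_j}\Big],\qquad r_j(z)=c_j-\frac{\rho_j}{s(z-\bar v_j)} .
\]
Each $\eta_j$ is convex and nonnegative on $(-\infty,c_j)$. Its Taylor coefficients are nonnegative, so it is a covariance function.

For $t\in[0,1]$ and $z=K(\chi(t))$, we have $\sum_jr_j(z)=t$ and $\eta_j'(r_j(z))=(z-z_-)/s=\eta'(t)$ for all $j$. Integrating in $t$ gives $\sum_j\eta_j(r_j(z))=\eta(t)$. The derivatives being equal, convexity gives
\begin{equation}\label{infconv}
\sum_j\eta_j(R_j)\ge\eta(R)\ge\xi(R)-\Delta\qquad\text{whenever }R=\sum_jR_j\in[0,1].
\end{equation}
Both are equalities at $R_j=r_j:=r_j(z_+)$.

Let $S$ be the set of $x$ whose component $x^{(j)}$ in the $j$-th eigenspace of $V$ satisfies $|x^{(j)}|^2=Nr_j$, for all $j$. It lies in the sphere $|x|^2=N$. On $S$,
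\[
\frac1{2N}x^TVx=\frac12\sum_j\bar v_jr_j=\frac{z_-G(z_-)-z_+G(z_+)}{2s}.
\]
Let $Y(x)=\sum_jY^{(j)}(x^{(j)})$, where the $Y^{(j)}$ are independent with covariances $N\eta_j(x^{(j)}\cdot x'^{(j)}/N)$. We apply Lemma \ref{hess} to each of them, with $V=0$. In dimension $\rho_jN$ the edge $\Lambda(\tau)$ becomes $2\sqrt{\rho_j\tau}$, so
\[
\liminf\frac1N\E\max_SY\ge\sum_j\int_0^{r_j}\sqrt{\rho_j\eta_j''}=\frac{\ell(z_+)-\ell(z_-)}s .
\]
By \eqref{Eaff}, the right sides of the last two displays add up to $\cE[0,1]$.

{\it Step 2: comparison.} Take $n\le e^{O(N)}$ independent copies $H_\alpha$ and $Y_\alpha$, and standard Gaussians $w_\alpha$. On $\{1,\dots,n\}\times S$ we compare
\[
X^1(\alpha,x)=H_\alpha(x)\qquad\text{and}\qquad X^0(\alpha,x)=Y_\alpha(x)+\sqrt{N\Delta}\,w_\alpha .
\]
Identify $(\alpha,x)$ with the unit vector $\sigma=\mathbf e_\alpha\otimes x/\sqrt N$. Let $\Sigma$ be the covariance of $X^1$ minus that of $X^0$. By \eqref{infconv}, $\Sigma$ vanishes on the diagonal and $\Sigma\le0$ when $\sigma\cdot\sigma'\ge0$. Since $\eta_j\ge0$ and $\Delta\ge0$, we always have $\Sigma\le N\xi(|\sigma\cdot\sigma'|)$.

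With $g$ as in \eqref{posit}, let
\[
F(r)=\E\log\sum_\alpha\int_S\exp\big(\beta\sqrt r\,X^1+\beta\sqrt{1-r}\,X^0+g\big).
\]
Integrate by parts, and apply \eqref{posit} conditionally on $X^0$ and $X^1$. This gives
\[
F'(r)=-\tfrac{\beta^2}2\E\langle\Sigma\rangle\ge-\tfrac{\beta^2N}2\big(\xi(\varepsilon)+\varepsilon\xi(1)\big).
\]
By Jensen's inequality, removing $g$ changes $F$ by at most $L^2$. We bound $F(1)$ from above using the maximum of $X^1$. To bound $F(0)$ from below, keep only the $\alpha$ with the largest $w_\alpha$, and integrate over a ball of radius $\sqrt N/\beta$ about the maximizer of $Y_\alpha$. By (F1) this loses $O(N\log\beta)$. Divide by $\beta$, and let $N\to\infty$, $\varepsilon\to0$ and $\beta\to\infty$ in this order. If $M_\alpha$ denotes $M(1)$ for the copy $H_\alpha$, we obtain
\[
\E\max_{\alpha\le n}M_\alpha\ge N\cE[0,1]+\sqrt{N\Delta}\;\E\max_{\alpha\le n}w_\alpha-o(N).
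\]

The choice $n=1$ gives the claim on $p_N(0)$. Now take $n=\lceil e^{Ns^2\Delta/2}\rceil$. The right side is $N(\cE[0,1]+s\Delta)-o(N)$. By Jensen's inequality the left side is at most $s^{-1}\log n+Np_N(s)$. Hence $\liminf p_N(s)\ge\cE[0,1]+s\Delta/2=\cP(\chi)$.
\end{proof}

\begin{lemma}\label{ehr}
If $\Delta=0$ in Proposition \ref{pos}, then $\cE=\cE[0,1]$ is guaranteed for $(\xi,1)$.
\end{lemma}

\begin{proof}
The maximum $M(1)$ is a convex function of the Gaussian coefficients. Let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality \cite{Eh}, the function
\[
\psi_N(e)=N^{-1/2}\,\Phi^{-1}\big(\PP(M(1)\le Ne)\big)
\]
is concave. Fix $0<\delta<\varepsilon$. Since $\cP(\chi)=\cE$, Proposition \ref{guerra} and Markov's inequality give $\psi_N(\cE+\delta)\ge\sqrt{s\delta}$ for large $N$. Proposition \ref{pos} and (F1) give $\psi_N(\cE-\delta)\le0$ for large $N$. By concavity,
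\[
\psi_N(\cE-\varepsilon)\le-(\varepsilon-\delta)\frac{\sqrt{s\delta}}{2\delta}.
\]
The right side tends to $-\infty$ as $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $s\ne0$ and let $\chi$ be a minimizer. Lemma \ref{stat} and Proposition \ref{guerra} give $\limsup p_N(s)\le p(s)$.

For the converse, call a component $(q,q')$ of $[q_0,1]\setminus\mathcal T$ a \emph{gap}. On a gap $\zeta$ is constant, and this constant is positive. Indeed, otherwise $\eta''$ would be nonincreasing there, so $D'$ would be convex. As $D'$ vanishes at both ends, it would be nonpositive. Together with $D(q)=D(q')$ this would force $D=\Delta$ on the gap, a contradiction.

Consider the mixture $\xi_q$ with the order parameter $\chi(q+\cdot)$ on $[0,q'-q]$. The mixture is convex on $[q-q',q'-q]$, because $2q-q'\ge-1$. Its function $D$ is $D(q+\cdot)-\Delta$. So this order parameter is affine, is stationary at $\zeta>0$, and has $\Delta=0$. By Lemma \ref{ehr}, $\cE[q,q']$ is guaranteed for $(\xi_q,q'-q)$.

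Select finitely many gaps so that the others have small total length. Apply Lemma \ref{glue} on the selected gaps, and Lemma \ref{hess} on the rest of $[q_0,1]$. Since $\xi''=\eta''$ almost everywhere on $\mathcal T$, for every $\varepsilon>0$ the event
\begin{equation}\label{gain}
M(1)\ge M(q_0)+N(\cE[q_0,1]-\varepsilon)
\end{equation}
is overwhelming. By (F1) and the Cauchy--Schwarz inequality, its complement is negligible in all exponential moments.

If $q_0>0$, the restriction of $\chi$ to $[0,q_0]$ is stationary at $s$ and affine with slope $-s$. Proposition \ref{neg} for $s<0$, or Proposition \ref{pos} for $s>0$, gives
\[
\liminf\frac1{Ns}\log\E\,e^{sM(q_0)}\ge\cE[0,q_0]+\frac{s\Delta}2 .
\]
If $q_0=0$, both sides vanish. Combining this with \eqref{gain} and \eqref{dual} gives $\liminf p_N(s)\ge p(s)$.

Finally, $\cP$ is convex and the constraint $\chi\in\cC_s$ is convex in the pair $(s,\chi)$. So $p$ is convex, hence continuous. As $p_N$ is nondecreasing in $s$, the convergence extends to $s=0$. \qed

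\section{Rate function}

From now on $V$ is any matrix satisfying (A2).

\begin{proof}[Proof of Theorem \ref{ldp}]
Both $p$ and $\phi=sp$ are convex. For $s<0$, a jump of $p'$ would be a downward jump of $\phi'$, so there is none. At $s=0$ we have $\phi'(0)=p(0)$.

For $s>0$ a minimizer $\chi$ is strictly decreasing, and $K$ is differentiable except possibly at $G(v_e)$. So $\delta\mapsto\cP(\chi-\delta t)$ is differentiable at $0$. This function lies above the convex function $p(s+\delta)$ and touches it at $\delta=0$. Hence $p$ is differentiable at $s$. The G\"artner--Ellis theorem now gives the large deviation principle.

Next we show that $p(s)\to e_c$ as $s\to-\infty$. The nonincreasing rearrangement of a concave $\chi$ is concave, so it belongs to $\cC_0$. Rearranging preserves $\int K(\chi)$ and does not increase $\int\xi''\chi$, since $\xi''$ is nondecreasing. Therefore
\[
\cP(\chi)\ge e_c+\Gamma\chi(0)/2 .
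\]
This shows that $p\ge e_c$, and that $e_{\rm typ}>e_c$ when $\Gamma>0$. Conversely, let $\chi^0$ be a minimizer for $e_c$. The trial function $\min(\chi^0,|s|^{-1}+|s|t)$ gives $p(s)\le e_c+O(|s|^{-1}\log|s|)$.

In the other direction, $p(s)\to\infty$ as $s\to\infty$, because $\chi\ge s(1-t)$. The statements on finiteness now follow from $\cL(e)=\sup_ss(e-p(s))$.
\end{proof}

\section{Occupation measure}

\begin{proof}[Proof of Theorem \ref{occ}]
Let $g$ be smooth. For small $\delta$ the matrix $V+\delta g(V)$ satisfies (A2). Its function $K_\delta$ obeys $|K_\delta-K|\le C|\delta|$. For $u\ne G(v_e)$,
\[
\partial_\delta K_\delta(u)\big|_{\delta=0}=\int g\,d\pi_u .
\]
For $u<G(v_e)$ this follows by implicit differentiation. For $u>G(v_e)$ it holds because $K_\delta(u)=v_e+\delta g(v_e)$ when $\delta$ is small.

Put $g_N=N^{-1}\sum x_i^2g(v_i)$ and $\bar g=\int_0^1\!\int g\,d\pi_{\chi(t)}\,dt$. The perturbed ground state energy is at least $e_N+\delta g_N/2$. Apply Theorem \ref{main} to the perturbed model, with the strictly decreasing $\chi$ as trial function:
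\[
\limsup\frac1N\log\E\,e^{sN(e_N+\delta(g_N-\bar g)/2)}\le\phi(s)+o(\delta).
\]
Take $\delta$ small and of either sign. By Markov's inequality, for every $\varepsilon>0$ there is $c>0$ such that, for large $N$,
\[
\PP(e_N\ge e,\ |g_N-\bar g|>\varepsilon)\le e^{-N(se-\phi(s)+c)}=e^{-N(\cL(e)+c)} .
\]
On the other hand $\PP(e_N\ge e)=e^{-N\cL(e)+o(N)}$ by Theorem \ref{ldp}.
\end{proof}

\section{Quadratic optimization in a random field}

\begin{proof}[Proof of Corollary \ref{quad}]
Here $2\cP(\chi)=\Gamma\chi(0)+\int F(\chi)$, with $F(u)=K(u)+J^2u$. The function $F$ is strictly convex and decreasing up to $u^*=G(z^*)$, where it equals $\lambda_0$. It increases afterwards.

Let $s>0$. Replace $\chi$ by the line of slope $-s$ through the point of its graph whose height is closest to $u^*$. This increases neither $\chi(0)$ nor $F(\chi(t))$. So there is an affine minimizer.

Let $s<0$. We may assume $u=\chi(0)\le u^*$. Given $u$, the pointwise best choice is $\chi(t)=\min(u+|s|t,u^*)$. Optimizing over $u$ gives
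\[
F(u)-F\big(\min(u+|s|,u^*)\big)=|s|\Gamma .
\]
The left side decreases from $\infty$ to $0$ on $(0,u^*]$. Hence the minimizer has slope $-s$ throughout exactly when $|s|<u^*$ and $F(u^*-|s|)-F(u^*)\le|s|\Gamma$. The case of equality is \eqref{sc}, and the left derivative of $F$ at $u^*$ is $-(J_c^2-J^2)_+$. By strict convexity the condition is therefore $|s|\le s_c$.

In the affine case, varying the height of $\chi$ gives $K(\chi(1))-K(\chi(0))=s\tilde J^2$. Formula \eqref{Paff} remains valid when $K$ is frozen, and it gives the value in (i). If $\chi(0)<G(v_e)$, then $G(z_-)-G(z_+)=s$, which is the stated equation. Otherwise $s>0$, $z_-=v_e$ and $G(z_-)-G(z_+)\le s$, so by monotonicity the equation has no solution with $z_->v_e$. The occupation measure follows from Theorem \ref{occ} by the substitution $z=K(\chi(t))$.

For $s<-s_c$ we have $F(u)=\lambda_0+|s|\Gamma$. By (F2), the inverse of $F$ on $(0,u^*]$ is the Stieltjes transform $G_\nu$ of $\nu$. Thus
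\[
2p(s)=\lambda_0+\Gamma u+\frac1{|s|}\int_u^{u^*}(F-\lambda_0)=\lambda_0+\frac1{|s|}\int_{\lambda_0}^{\lambda_0+|s|\Gamma}G_\nu(y)\,dy ,
\]
which is (ii).
\end{proof}

\appendix

\section{Existence of a minimizer}\label{exist}

We have $K(u)\ge1/u-C$ and $\xi''>0$ on $(0,1]$. Also $\chi(t)\ge\min(t,1-t)\max\chi$ by concavity. So a minimizing sequence $\chi_k$ is uniformly bounded. A subsequence converges on $(0,1)$ to a concave $\chi$ with $\chi'\le-s$, which we extend continuously to $[0,1]$. The bound on the slope gives $\chi(0)\le\liminf\chi_k(0)$. By Fatou's lemma, $\cP(\chi)\le\inf_{\cC_s}\cP$.

It remains to check that $\chi$ is positive. Since $\int1/\chi<\infty$ and $\chi(t)\le\chi(0)+|s|t$, it is positive on $[0,1)$. Suppose that $\chi(1)=0$. Then $\chi$ is not affine near $1$, again because $\int1/\chi<\infty$. For $t_1$ close to $1$, replace $\chi$ on $[t_1,1]$ by its tangent at $t_1$. The new function lies in $\cC_s$. It has a strictly smaller value of $\cP$, because $\xi''(t)u+K(u)$ is strictly decreasing in $u$ for small $u$. This is a contradiction.

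\section{Reduction to finitely many eigenvalues}\label{reduce}

Since $-G'\ge G^2$, the function $K(u)-1/u$ is nondecreasing. It is continuous, and it runs from $\int v\,d\rho$ at $u=0$ to $v_e$ at $u=\infty$. Suppose that laws supported in a fixed interval converge weakly to $\rho$, and that their upper edges converge to $v_e$. Their functions $K(u)-1/u$ then converge pointwise on $[0,\infty]$, and by monotonicity they converge uniformly. So their values of $p(s)$ converge too.

Take a grid of mesh at most $\varepsilon$ which avoids $v_e$ and the atoms of $\rho$. Define $V^+$ by rounding the $v_i$ up, and then moving all levels of zero limiting frequency to the top level. By (A2), the top level has positive frequency. Define $V^-$ by rounding down, and then moving the levels of zero frequency, together with a fraction $\varepsilon$ of each other level, to a fixed value below all the $v_i$.

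For large $N$ we have $V^-\le V\le V^+$. Both $V^\pm$ have finitely many eigenvalues, with positive limiting frequencies. As $\varepsilon\to0$, their limiting laws converge to $\rho$ and their upper edges to $v_e$. Since $p_N(s)$ is nondecreasing in $V$, Theorem \ref{main} for $V^\pm$ implies it for $V$.

\end{document}
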